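# Exactly Decomposable Adaptive Optimization: Logarithmically Many Linear Buffers Are Necessary and Sufficient for Deterministic Scale-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the momentum of a centralized optimizer can be split among the clients and recovered exactly after $T$ local steps, because it is linear in the gradients. The second moments of AdaGrad and Adam are not linear. This work determines which optimizers can be recovered exactly, and at what cost they can be adaptive. We consider deterministic optimizers, arbitrary real gradient streams, and one upload of real numbers per round, produced by an encoder that is continuous on some ball.

First, an optimizer can be recovered from $k$ numbers per client if and only if its update depends on at most $k$ linear statistics of the gradients. AdaGrad and Adam therefore need $T$ numbers per coordinate. Second, a different optimizer needs only $O(\log T)$ numbers per coordinate and satisfies AdaGrad's scale-free regret bound, with constant $4$, on every gradient sequence. Its iterates stay within $1.2$ times the comparator box. With $O(\log^7T)$ numbers, its state can be made recoverable at any step of a round. Finally, in one coordinate, $k$ numbers force a regret constant above $T^{1/(8k+2)}/12$, so the order $\log T$ is optimal. The constants in our upload bounds are very large, and the results do not address client drift.

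## 1. Introduction

Federated learning (FL) trains one model on data held by many clients. To save communication, each client takes $T$ local steps between two aggregations (McMahan et al., 2017). Centralized training, meanwhile, relies on optimizers that keep a state, such as SGD with momentum (SGDM), AdaGrad (McMahan & Streeter, 2010; Duchi et al., 2011) and Adam (Kingma & Ba, 2015). That state is driven by the aggregated gradient of every step, which no party in FL observes.

Two common ways of handling the second moment are as follows. (1) Server-side methods square the aggregated update of a whole round (Reddi et al., 2021). They treat $T$ steps as one. (2) Client-side methods square the local gradients (Xie et al., 2019; Wang et al., 2021). Their state depends on how the data are partitioned, and it stays large when the gradients of different clients cancel.

Jin et al. (2022) proposed to design federated optimizers by decomposing the equations of centralized ones. Their method, FedDA, lets the clients generate gradients without using the global momentum. The momentum equation is then linear, and two uploaded numbers per coordinate reproduce all $T$ updates of SGDM on the aggregated gradients. They observed that the same splitting fails for AdaGrad and Adam, and so they update the second moment only once per round. This leaves two questions. Could some nonlinear message decompose an optimizer that linear messages cannot? If not, must an exactly decomposable optimizer give up adaptivity?

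This work answers both questions for deterministic optimizers, arbitrary real gradient streams, and one upload per round. The answer to the first is no. If an encoder is continuous on even one ball, linear buffers of the same total size do the same job (Theorem 1). As a consequence, with fewer than $T$ numbers per coordinate, the server cannot even tell whether the second moment of a round is zero.

The answer to the second question is also no. We construct an optimizer whose state at the end of each round is recovered exactly from $O(\log T)$ linear buffers per coordinate, and whose regret is at most $4(\sum_t g_t^2)^{1/2}$ per coordinate on every sequence (Theorem 3). Its iterates may exceed the comparator box by $20\%$. The optimizer estimates the second moment with a fixed public sketch, which fails on many sequences. However, gradients can make the sketch fail only by correlating with directions known before they arrive. A small correction to the iterate profits from this correlation, and the profit covers the damage. A variant with $O(\log^7T)$ buffers is recoverable at every step (Theorem 5).

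We also prove that, in one coordinate, $\Omega(\log T)$ numbers are necessary for such a regret bound (Theorem 6). With a fixed number of buffers, as in FedDA, the regret constant grows polynomially in $T$, whatever the server computes. Related work is discussed in Appendix A.1, and the remaining proofs are in Appendices A.2 and A.3.

## 2. Preliminaries and Notations

An *optimizer* has a state $s_t$ in an arbitrary set, a fixed initial state, an update $s_{t+1}=\Phi(s_t,g_t)$ driven by gradients $g_t\in\mathbb R^d$, and an iterate $W_t=\Pi(s_t)\in\mathbb R^d$. The maps $\Phi$ and $\Pi$ are deterministic and need no regularity. The state may include a step counter.

Time is divided into rounds of $T\ge2$ steps. Let $F_s(g)$ be the state reached from $s$ after a stream $g\in\mathbb R^{Td}$. There are $M\ge2$ clients, with weights $p_i>0$ that sum to one. Client $i$ holds a stream $g^i$, and the aggregated stream is $\sum_ip_ig^i$.

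The optimizer has an *exact decomposition of width $k$* if, for every state $s$ reachable at the start of a round, there are encoders $\varphi^i_s:\mathbb R^{Td}\to\mathbb R^k$ and a decoder $\Psi_s$ such that

$$
F_s\Big(\sum_{i=1}^Mp_ig^i\Big)=\Psi_s\big(\varphi_s^1(g^1),\dots,\varphi_s^M(g^M)\big)\qquad\text{for all }g^1,\dots,g^M\in\mathbb R^{Td}. \tag{1}
$$

The decoder is arbitrary. Each encoder must be continuous on some ball. This admits piecewise continuous rules such as quantization and sparsification. Some condition is needed, since otherwise a whole stream could be written into the digits of one real number.

To measure adaptivity, let $d=1$ and $S_n=\sum_{t<n}g_t$. The regret is

$$
\mathrm{Reg}_n=\max_{|u|\le1}\sum_{t<n}g_t(W_t-u)=\sum_{t<n}g_tW_t+|S_n|.
$$

An optimizer is *$C$-adaptive* if

$$
\mathrm{Reg}_n\le C\Big(\sum_{t<n}g_t^2\Big)^{1/2}\qquad\text{for all }n\text{ and all real sequences }g. \tag{2}
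$$

This bound is scale-free, in that no bound on the gradients is given. Projected AdaGrad is $2\sqrt2$-adaptive (Duchi et al., 2011). The definition does not require $W_t\in[-1,1]$.

Running a $C$-adaptive optimizer on each coordinate gives regret at most $C\sum_j(\sum_tg_{t,j}^2)^{1/2}$ against $[-1,1]^d$, which is the guarantee of diagonal AdaGrad. From Section 4 on, we therefore work with one coordinate. Unmarked norms are Euclidean, and $0/0=0$.

## 3. Exact Decomposition and Linearity

We begin with SGDM, for which $m_{t+1}=\beta m_t+(1-\beta)g_t$ and $W_{t+1}=W_t-\eta m_{t+1}$. Both $m_T$ and $W_T$ are affine in the stream. Each client can evaluate the two linear parts on its own stream, and the server can average the results. This is the decomposition of FedDA, and its width is $2d$. Every exact decomposition can be replaced by one of this kind.

**Theorem 1.** *An optimizer has an exact decomposition of width $k$ if and only if, for every state $s$ reachable at the start of a round, there is a linear map $B_s:\mathbb R^{Td}\to\mathbb R^k$ such that $F_s(g)$ depends on $g$ only through $B_sg$.*

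The proof uses two results from topology. A continuum is a compact connected set.

- **(T1)** If $n>k$, a continuous map from a closed ball of $\mathbb R^n$ to $\mathbb R^k$ is constant on some continuum of topological dimension at least $n-k$ (Hurewicz & Wallman, 1941, Theorems VI 7 and VI 8).
- **(T2)** If the affine hull of a continuum in $\mathbb R^r$ is $\mathbb R^r$, then the Minkowski sum of $r$ copies of it has nonempty interior (Banakh et al., 2019).

*Proof.* If $B_s$ exists, client $i$ uploads $B_sg^i$ and the server takes the weighted average.

Conversely, assume Eq. (1), fix $s$, and let $n=Td$. The case $k\ge n$ is trivial. Otherwise, by (T1), $\varphi_s^1$ is constant on a continuum $\mathcal K$ of dimension at least $n-k$. Fix $x_0\in\mathcal K$ and let $E$ be the linear span of $\mathcal K-x_0$. Then $\dim E\ge n-k$.

Call $y$ a period if $F_s(g+y)=F_s(g)$ for all $g$. The periods form an additive group. Given any $g$, let client 1 hold $x_0$, and choose the other streams so that the aggregate is $g$. Replacing $x_0$ by $x\in\mathcal K$ changes no upload, and it changes the aggregate to $g+p_1(x-x_0)$. Hence every point of $p_1(\mathcal K-x_0)$ is a period.

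By (T2), the periods contain a nonempty open subset of $E$. Since they form a group, they contain $E$. Take $B_s$ with kernel $E$. ∎

**Corollary 2.** *If $F_s(g)\ne F_s(0)$ for all $g\ne0$, where $s$ is the initial state, then every exact decomposition has width at least $Td$.*

Indeed, $B_s$ must then be injective. The corollary covers AdaGrad, and RMSProp and Adam with $0<\beta_2<1$. It also covers every optimizer whose state determines $\sum_t\|g_t\|^2$ up to a finite multiplicative factor.

A simple compromise is to split a round into $k$ blocks and run AdaGrad on the block sums. This has width $k$ per coordinate. By the Cauchy–Schwarz inequality, it is $2\sqrt{2\lceil T/k\rceil}$-adaptive. That bound is constant only when $k$ is proportional to $T$.

## 4. Hedged Adaptive Optimization: FedHA+Round

**Theorem 3.** *For every $T\ge2$, there is a deterministic scalar optimizer that is $4$-adaptive, satisfies $|W_t|\le1.2$, and has an exact decomposition of width $O(\log T)$.*

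Our starting point is a scale-free dual averaging rule of the kind studied by Orabona & Pál (2018), with an added term $h_t$:

$$
W_t=-\frac{S_t}{\sqrt{S_t^2+\lambda_t^2}}-h_t. \tag{3}
$$

We call $\lambda_t\ge0$ the *scale* and $h_t$ the *hedge*. Both depend only on the gradients before step $t$.

The scale starts at zero. After $g_t$ arrives, it grows to $\lambda_t^+=(\lambda_t^2+g_t^2)^{1/2}$, as in AdaGrad. It may then make finitely many jumps, which occur when part of the second moment is replaced by an estimate. The resulting value is $\lambda_{t+1}$.

Let $G_n=\sum_{t<n}(\lambda_t^+-\lambda_t)$ be the total growth in the first $n$ steps. Let $D_n$ be the sum of the absolute values of the jumps in those steps.

**Lemma 4.** *If*

$$
\sum_{t<n}g_th_t\ge5D_n-G_n, \tag{4}
$$

*then $\mathrm{Reg}_n\le4(\sum_{t<n}g_t^2)^{1/2}$.*

*Proof.* For $\lambda>0$, let $f(a)=(a^2+\lambda^2)^{1/2}$. Since $f''$ is even and decreases in $|a|$, we have $|f'(a+x)-f'(a)|\le2f'(|x|)$. Integration gives

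$$
f(a+g)-f(a)-gf'(a)\le2\big(\sqrt{\lambda^2+g^2}-\lambda\big).
$$

This also holds for $\lambda=0$, with $f'(0)=0$. Moreover, $f$ is $1$-Lipschitz in $\lambda$. Summing over all steps and jumps, we obtain

$$
|S_n|\le\sqrt{S_n^2+\lambda_n^2}\le\sum_{t<n}\frac{g_tS_t}{\sqrt{S_t^2+\lambda_t^2}}+3G_n+D_n.
$$

Together with Eqs. (3) and (4), this yields $\mathrm{Reg}_n\le4(G_n-D_n)$.

Split $D_n=D_n^++D_n^-$ into upward and downward jumps. For $a,b\ge0$, we have $\sqrt{(a+b)^2+g^2}\le\sqrt{a^2+g^2}+b$. Induction therefore gives $\lambda_n\le(\sum_{t<n}g_t^2)^{1/2}+D_n^+$. Since $\lambda_n=G_n+D_n^+-D_n^-$, it follows that $G_n-D_n\le(\sum_{t<n}g_t^2)^{1/2}$. ∎

**Linear buffers.** For $0<\delta<1$ and $m=\lceil4\delta^{-2}\ln T\rceil$, there are unit vectors $e_0,\dots,e_{T-1}\in\{\pm m^{-1/2}\}^m$ with

$$
|\langle e_t,e_\tau\rangle|\le\delta\qquad(t\ne\tau). \tag{5}
$$

To see this, choose the signs at random. By Hoeffding's inequality, each of the fewer than $T^2/2$ pairs fails with probability at most $2e^{-m\delta^2/2}\le2/T^2$. We fix one valid family and make it public. In this section, $\varepsilon=1/720$ and $\delta=\varepsilon^4$.

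At the start of a round, the state is a pair $(S^\circ,\lambda^\circ)$. Number the steps of the round from $0$. Client $i$ starts with $P^i=0$ and $z^i=0$, and its local update rule is

$$
P^i\leftarrow P^i+g^i_t,\qquad z^i\leftarrow z^i+g^i_te_t,\qquad t=0,\dots,T-1.
$$

The server then computes

$$
S^\circ\leftarrow S^\circ+\sum_ip_iP^i,\qquad \lambda^\circ\leftarrow\Big((\lambda^\circ)^2+\Big\|\sum_ip_iz^i\Big\|^2\Big)^{1/2}. \tag{6}
$$

**The centralized optimizer.** We now define the optimizer that Eq. (6) reproduces. Within a round, let

$$
V_t=\sum_{\tau<t}g_\tau^2,\qquad z_t=\sum_{\tau<t}g_\tau e_\tau,\qquad \rho_t=\sqrt{(\lambda^\circ)^2+V_t},\qquad \sigma_t=\sqrt{(\lambda^\circ)^2+\|z_t\|^2}.
$$

The optimizer uses Eq. (3) with the scale $\rho_t$. At the end of the round, the scale jumps from $\rho_T$ to $\sigma_T$. The optimizer then forgets everything except the gradient sum and the scale. Thus Eq. (6) is an exact decomposition of width $m+1=O(\log T)$.

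The hedge must pay for the jump. The error of the sketch is

$$
N_t:=\|z_t\|^2-V_t=2\sum_{\tau<t}g_\tau\langle z_\tau,e_\tau\rangle, \tag{7}
$$

and the coefficient of $g_\tau$ is known before $g_\tau$ arrives. When these coefficients are small, the hedge can follow the sign of the accumulated error at little cost. A coefficient is large only if earlier gradients have steered the sketch toward a future vector $e_\tau$. A second part of the hedge profits from that steering.

To define the hedge, set

$$
U_t^2=V_t+\max_{\tau\le t}\|z_\tau\|^2,\qquad \Lambda_t=\sqrt{(\lambda^\circ)^2+U_t^2},\qquad \theta_t(a)=\operatorname{sign}(a)\,(|a|-\varepsilon U_t)_+ .
$$

Split each coefficient into its excess $b_t=\theta_t(\langle z_t,e_t\rangle)$ and its clipped part $c_t=\langle z_t,e_t\rangle-b_t$.

For a sequence with $X_0=0$, write $X_t^*=\max_{\tau\le t}|X_\tau|$ and $[X]_t=\sum_{\tau<t}(X_{\tau+1}-X_\tau)^2$. Let

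$$
X_t=2\sum_{\tau<t}g_\tau c_\tau,\qquad \chi_t=\frac{X_t}{\sqrt{[X]_t+(X_t^*)^2}},\qquad j_t=2\sum_{t<\tau<T}\theta_t(\langle z_t,e_\tau\rangle)\langle e_t,e_\tau\rangle .
$$

The hedge is

$$
h_t=\frac{10q_t}{\Lambda_t},\qquad q_t=4\chi_tc_t+\frac{j_t}{\varepsilon}. \tag{8}
$$

Appendix A.2 shows that $|h_t|\le1/9$ and that, for every stream and every $t\le T$,

$$
\sum_{\tau<t}g_\tau h_\tau\ge5|\sigma_t-\rho_t|-(\rho_t-\lambda^\circ). \tag{9}
$$

Here $\rho_t-\lambda^\circ$ is the growth of the scale in the round so far. Summing Eq. (9) over the completed rounds and the current partial round gives Eq. (4). Lemma 4 then proves Theorem 3.

**Recovery at every step.** In FedHA+Round, as in FedDA, the server recovers the state at the ends of rounds. The iterates inside a round use information that the server never receives. A variant, FedHA+Tree, removes this restriction.

**Theorem 5.** *For every $T\ge2$, there is a deterministic scalar optimizer that is $4$-adaptive and satisfies $|W_t|\le1.2$, with the following property. After any $t\le T$ steps of a round, its state is determined by $t$, the state at the start of the round, and $O(\log^7T)$ scalar buffers. The buffers follow a fixed, time-varying linear recursion in the gradients.*

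The server can thus recover the exact iterate at any step by averaging the buffers of the clients. If $T$ is the whole training horizon, the optimizer's entire memory, apart from the step counter, is linear in the gradients. The construction and proof are in Appendix A.3.

**Exponential weights.** For $0<\beta<1$, either optimizer may be run on $\beta^{-t}g_t$. This is a linear change of the stream, so the width is unchanged. Eq. (2) becomes

$$
\max_{|u|\le1}\sum_{t<n}\beta^{n-t}g_t(W_t-u)\le4\Big(\sum_{t<n}\beta^{2(n-t)}g_t^2\Big)^{1/2}.
$$

This is the type of discounted bound through which Ahn et al. (2024) explain Adam. In that use, $W_t$ is a model increment, and the sum of the increments is not part of the state that we recover.

## 5. Necessity of Logarithmic Width

**Theorem 6.** *If a deterministic scalar optimizer is $C$-adaptive and has an exact decomposition of width $k$, then $T<(12C)^{8k+2}$.*

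The idea is that a small width makes many steps of a round look almost alike. A slow trend on these steps, followed by one reversal, causes a loss and leaves almost no trace in the state. The attack can then be repeated.

*Proof.* After any history, feed one gradient with the sign of $W_t$, and let its magnitude tend to infinity. Eq. (2) gives $|W_t|\le C-1$. In particular, $C\ge1$. Put

$$
c=\lceil C\rceil,\qquad n=36c^2,\qquad R=5c^2n^2,\qquad \gamma=\frac1{2nR}.
$$

Then $3/\gamma\le(6c)^8$. Suppose that $T\ge(12C)^{8k+2}$, so that $T\ge n(3/\gamma)^k$. We construct $R$ rounds that violate Eq. (2).

Alongside the true history, we maintain a *shadow* history of the same length that leads to the same state. Each round will add at most $2\gamma n=1/R$ to its $\ell_1$ norm, so this norm never exceeds $1$.

Consider a round that starts in state $s$. Apply Eq. (2) to the shadow history followed by any stream $g$ of this round. Since $|W_t|\le C-1$, we obtain

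$$
\sum_tg_tW_t+\Big|\sum_tg_t\Big|\le C\|g\|+2C, \tag{10}
$$

where the sums run over the round.

Take $B=B_s$ from Theorem 1, with columns $B_0,\dots,B_{T-1}$. Give its range the norm $\|y\|_B=\min\{\|g\|_1:Bg=y\}$. Every column lies in the unit ball, which can be covered by at most $(3/\gamma)^k$ balls of radius $\gamma$. Hence there are steps $t_1<\dots<t_n$ whose columns are pairwise within distance $2\gamma$.

Feed a gradient $\xi\in\{\pm1\}$ at these steps, and zero elsewhere. The iterate $W_{t_1}$ does not depend on $\xi$, so we may choose $\xi$ with $\xi W_{t_1}\ge0$. Let $\mu_j=\frac1j\sum_{l\le j}\xi W_{t_l}$, so that $\mu_1\ge0$. Eq. (10) gives

$$
n\mu_n+n\le C\sqrt n+2C\le n/2.
$$

Thus $\mu_1-\mu_n\ge1/2$. Since $\sum_{j<n}\frac1{j(j+1)}<1$, some $j<n$ satisfies

$$
j(j+1)(\mu_j-\mu_{j+1})\ge\tfrac12 .
$$

The true stream $g$ of this round is $\xi$ at $t_1,\dots,t_j$, then $-j\xi$ at $t_{j+1}$, and zero elsewhere. Its sum is zero, and $\|g\|^2=j+j^2\le n^2$. The iterates up to step $t_{j+1}$ are unchanged, so

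$$
\sum_tg_tW_t=j\mu_j-j\xi W_{t_{j+1}}=j(j+1)(\mu_j-\mu_{j+1})\ge\tfrac12 .
$$

Also, $Bg=\xi\sum_{l\le j}(B_{t_l}-B_{t_{j+1}})$ satisfies $\|Bg\|_B\le2\gamma n$. Therefore some stream of $\ell_1$ norm at most $2\gamma n$ leads to the same next state. We append it to the shadow history.

After $R$ rounds, the regret is at least $R/2=2.5c^2n^2$. Eq. (2) bounds it by $Cn\sqrt R\le\sqrt5\,c^2n^2$, a contradiction. ∎

Theorems 3 and 6 show that, for every fixed $C\ge4$, the smallest width of a deterministic $C$-adaptive scalar optimizer is $\Theta(\log T)$.

## 6. Conclusions

This work studies exact decomposition for deterministic optimizers, arbitrary real gradient streams, and one upload per round. First, under a weak continuity condition, only updates that factor through linear statistics can be decomposed. Second, this forces AdaGrad and Adam to upload their whole streams, but AdaGrad's scale-free regret bound can be attained with $O(\log T)$ numbers per coordinate. Finally, that order is optimal when coordinates are treated separately.

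The constructions establish what is possible and are not practical as stated. We have not optimized constants, and the one hidden in Theorem 3 exceeds $10^{23}$. As in FedDA, exactness refers to the gradients that the clients actually produce, so the error from evaluating them at local models remains. It is open whether the iterates can be kept inside the comparator box at the same width, and whether $O(\log T)$ buffers suffice for recovery at every step.

## A. Appendix

### A.1. Related Work

The closest work is Jin et al. (2022), from which we take the question and the decomposition of momentum. Mailis et al. (2026) show that programs in a typed tensor language factor through encoding, merging and decoding. Boudou et al. (2026) prove a different rigidity statement, namely that preserving the monotonicity of convex gradients forces an aggregator to be affine.

Counting real-valued messages under regularity conditions goes back at least to Abelson (1980). The idea that indistinguishable inputs generate a group underlies the reduction of turnstile streaming algorithms to linear sketches (Li et al., 2014). Theorem 1 combines that idea with (T1) and (T2).

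The estimate $\|z_T\|^2$ is the sign sketch of Alon et al. (1999). With random signs, it approximates the second moment of a stream fixed in advance. Adaptive inputs can defeat a linear sketch (Hardt & Woodruff, 2013), and the remedies of Ben-Eliezer et al. (2020) use private randomness. Nelson et al. (2014) study deterministic sketches, including those satisfying Eq. (5), and their norm estimates carry an additive $\ell_1$ error. Theorems 3 and 5 use no randomness and have no such error term, because they bound regret without requiring the estimate to be accurate.

Foster et al. (2018) derive online algorithms from statistics that add over time, such as $\sum_tg_t^2$. Exact decomposition asks for statistics that also add over clients. Betting against the failure of a probabilistic law is the theme of Shafer & Vovk (2001), and adding the iterates of online learners follows Cutkosky (2019). We also use $p$-norm potentials (Gentile, 2003) and binary merging (Bentley & Saxe, 1980). To our knowledge, the use of a hedge to obtain AdaGrad's regret from a small deterministic linear memory is new, as is the matching lower bound.

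### A.2. Guarantee of the Hedge in FedHA+Round

We prove Eq. (9) and the bound $|h_t|\le1/9$. All times refer to one round.

We use the pathwise Davis inequality of Beiglböck & Siorpaes (2015, Theorem 1.2). For every real sequence with $X_0=0$, and with $\chi$ defined as in Section 4, it states that

$$
X_t^*\le6\sqrt{[X]_t}+2\sum_{\tau<t}\chi_\tau(X_{\tau+1}-X_\tau). \tag{11}
$$

**Few vectors are aligned with the sketch.** Call $\tau$ active at time $t$ if $|\langle z_t,e_\tau\rangle|>\varepsilon U_t$. Suppose that $a\ge1$ indices are active. Add their vectors, with signs chosen to match $z_t$. Since $\|z_t\|\le U_t$, Eq. (5) gives

$$
a\varepsilon U_t<U_t\sqrt{a+a^2\delta}.
$$

Hence $a<1/(\varepsilon^2-\delta)\le2/\varepsilon^2$.

It follows that $|j_t|\le2(2/\varepsilon^2)U_t\delta=4\varepsilon^2U_t$. Since $|c_t|\le\varepsilon U_t$ and $|\chi_t|\le1$, we obtain

$$
|q_t|\le8\varepsilon U_t,\qquad |h_t|\le80\varepsilon=\tfrac19. \tag{12}
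$$

**The term $j_t$ pays for large coefficients.** Let

$$
J_t=\sum_{t\le\tau<T}\theta_t(\langle z_t,e_\tau\rangle)^2 .
$$

The function $\theta_t^2$ is the squared distance to the interval $[-\varepsilon U_t,\varepsilon U_t]$, and $U_t$ is nondecreasing. Therefore

$$
\theta_{t+1}(a+x)^2\le\theta_t(a)^2+2x\,\theta_t(a)+x^2 .
$$

Apply this for each $\tau>t$, with $a=\langle z_t,e_\tau\rangle$ and $x=g_t\langle e_t,e_\tau\rangle$. The term $x^2$ can be omitted if $\tau$ is inactive at both $t$ and $t+1$. At most $4/\varepsilon^2$ indices remain.

The index $\tau=t$ contributes $b_t^2$ to $J_t$ and is absent from $J_{t+1}$. Thus

$$
J_{t+1}\le J_t-b_t^2+g_tj_t+4\varepsilon^6g_t^2 .
$$

Since $J_0=0$ and $J_t\ge0$, summation gives $\sum_{\tau<t}b_\tau^2\le\sum_{\tau<t}g_\tau j_\tau+4\varepsilon^6V_t$. Using $2|gb|\le\varepsilon g^2+b^2/\varepsilon$, we get

$$
2\sum_{\tau<t}|g_\tau b_\tau|\le2\varepsilon U_t^2+\frac1\varepsilon\sum_{\tau<t}g_\tau j_\tau. \tag{13}
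$$

**The term $q_t$ pays for the whole sketch error.** Eq. (7) gives $N_t^*\le X_t^*+2\sum_{\tau<t}|g_\tau b_\tau|$. Also, $[X]_t\le4\varepsilon^2U_t^2V_t\le4\varepsilon^2U_t^4$. Eqs. (11) and (13) now yield

$$
0\le N_t^*\le Q_t:=14\varepsilon U_t^2+\sum_{\tau<t}g_\tau q_\tau. \tag{14}
$$

**Dividing by the scale costs little.** We have

$$
Q_{t+1}=Q_t+g_tq_t+14\varepsilon(\Lambda_{t+1}^2-\Lambda_t^2).
$$

Since $Q_t\ge0$ and $\Lambda_t$ is nondecreasing,

$$
\frac{Q_{t+1}}{\Lambda_{t+1}}-\frac{Q_t}{\Lambda_t}
\le\frac{g_tq_t}{\Lambda_{t+1}}+28\varepsilon(\Lambda_{t+1}-\Lambda_t)
\le\frac{g_tq_t}{\Lambda_t}+36\varepsilon(\Lambda_{t+1}-\Lambda_t).
$$

The last step uses $|g_t|\le\Lambda_{t+1}$ and $|q_t|\le8\varepsilon\Lambda_t$, which follows from Eq. (12). If $\Lambda_t=0$, then $Q_t=q_t=0$ and the inequalities still hold. Summing and using Eq. (14), we obtain

$$
\sum_{\tau<t}g_\tau h_\tau\ge10\frac{N_t^*}{\Lambda_t}-\frac12(\Lambda_t-\lambda^\circ). \tag{15}
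$$

**The profit covers the jump.** Eq. (9) is trivial if $\Lambda_t=0$, so assume $\Lambda_t>0$. Then $\rho_t>0$ as well. We have $U_t^2\le2V_t+N_t^*$ and $\Lambda_t\ge\rho_t$. Hence

$$
\Lambda_t-\lambda^\circ=\frac{U_t^2}{\Lambda_t+\lambda^\circ}\le2(\rho_t-\lambda^\circ)+\frac{N_t^*}{\Lambda_t}.
$$

The right side of Eq. (15) is therefore at least $9.5N_t^*/\Lambda_t-(\rho_t-\lambda^\circ)$.

Next, $N_t=\sigma_t^2-\rho_t^2$ implies $3(\sigma_t+\rho_t)^2\ge2\rho_t^2+|N_t|$. Also, $\Lambda_t^2\le2\rho_t^2+N_t^*$. Since $x/\sqrt{2\rho_t^2+x}$ increases for $x\ge0$,

$$
|\sigma_t-\rho_t|=\frac{|N_t|}{\sigma_t+\rho_t}
\le\frac{\sqrt3\,|N_t|}{\sqrt{2\rho_t^2+|N_t|}}
\le\frac{\sqrt3\,N_t^*}{\sqrt{2\rho_t^2+N_t^*}}
\le\sqrt3\,\frac{N_t^*}{\Lambda_t}.
$$

As $9.5>5\sqrt3$, Eq. (9) follows. ∎

### A.3. Hedged Adaptive Optimization: FedHA+Tree

We prove Theorem 5. In this subsection, set

$$
H=\lceil\log_2T\rceil,\qquad \varepsilon=\frac1{66H},\qquad \nu=H+1,\qquad \delta=\frac{\varepsilon^2}{6\sqrt\nu}.
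$$

Fix $2^H$ unit vectors satisfying Eq. (5). Their dimension is $m=O(H^6)$.

**Buffers and scale.** After $t$ steps of a round, the binary expansion of $t$ splits $\{0,\dots,t-1\}$ into dyadic intervals. There is one interval of length $2^j$ for each position $j$ with digit $1$. The buffer $y_j$ holds $\sum g_\tau e_\tau$ over that interval, and $y_j=0$ if the digit is $0$. With $\lambda^\circ$ the scale at the start of the round, define

$$
\mu_j^2=(\lambda^\circ)^2+\sum_{l\ge j}\|y_l\|^2,\qquad \lambda=\mu_0 .
$$

When $g_t$ arrives, create a new block $g_te_t$. The scale grows to $\lambda^+=(\lambda^2+g_t^2)^{1/2}$. Then, as in a binary counter, repeatedly replace two blocks of equal length by their sum. Each merge is a jump of the scale. At the end of the round, set $\lambda^\circ\leftarrow\lambda$ and clear the buffers, which leaves the scale unchanged.

The state consists of $t$, $\lambda^\circ$, the gradient sum $S$, and the buffers. Within a round, $S$ and the buffers follow a fixed linear recursion. They have at most $1+(H+1)m=O(H^7)$ entries. It remains to define a hedge, as a function of this state, that satisfies Eq. (4).

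**Potentials and hedge.** For $0\le j<H$, let $I_j$ be the dyadic interval of length $2^j$ that contains the current step $t$. Let $r_j=\sum_{l<j}y_l$ be the sketch of its elapsed part. We assign to level $j$ a nonnegative potential $P_j(r_j,\lambda)$.

If $I_j$ is the left half of its parent, let $I_j'$ be the right half, and put

$$
P_j=\frac6\varepsilon\Big(\sqrt{\|a\|_\nu^2+\gamma^2\lambda^2}-\gamma\lambda\Big),\qquad a=(\langle r_j,e_\tau\rangle)_{\tau\in I_j'},\qquad \gamma=\frac{\varepsilon^2}6. \tag{16}
$$

If $I_j$ is the right half, then $y_j$ is the sketch of the left half. Let $A_j=\max_{\tau\in I_j}|\langle y_j,e_\tau\rangle|$, and put

$$
P_j=\begin{cases}
0,&A_j=0,\\[2pt]
\sqrt{\Big(\dfrac{2\langle y_j,r_j\rangle}{\mu_j}\Big)^2+\Big(\dfrac{A_j^2\lambda}{\varepsilon\mu_j^2}\Big)^2},&0<A_j\le\varepsilon\mu_j,\\[8pt]
2\mu_j,&A_j>\varepsilon\mu_j .
\end{cases} \tag{17}
$$

The quantities $y_j$, $\mu_j$ and $A_j$ stay fixed throughout $I_j$. Every $P_j$ is $\varepsilon$-Lipschitz in $\lambda$.

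The hedge is $h_t=0$ if $\lambda=0$. Otherwise it is

$$
h_t=6\sum_{j<H}P_j',\qquad P_j'=\frac{d}{dg}P_j(r_j+ge_t,\lambda)\Big|_{g=0}.
$$

We track $P=\sum_jP_j$ through the arrival of a gradient, the merges, and the start of the next intervals.

**An arriving gradient costs little.** For $p\ge2$, the standard smoothness inequality for $\ell_p$ is

$$
\|a+x\|_p^2\le\|a\|_p^2+\langle\nabla\|a\|_p^2,x\rangle+(p-1)\|x\|_p^2 .
$$

Let $f(a)=(\|a\|_p^2+\gamma^2\lambda^2)^{1/2}$ with $\gamma,\lambda>0$, and let $\|x\|_p\le\kappa$. Concavity of the square root and the $1$-Lipschitz property of $f$ give

$$
\begin{aligned}
f(a+gx)-f(a)-g\langle\nabla f(a),x\rangle
&\le\min\Big\{\frac{(p-1)\kappa^2g^2}{2\gamma\lambda},\,2\kappa|g|\Big\}\\
&\le\frac52\max\Big\{\frac{(p-1)\kappa^2}{2\gamma},\,2\kappa\Big\}(\lambda^+-\lambda).
\end{aligned} \tag{18}
$$

The last step uses $\lambda^+-\lambda\ge\min\{g^2/\lambda,|g|\}/(1+\sqrt2)$. If $\lambda=0$, all buffers vanish, and the final bound holds with the derivative taken to be zero.

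For Eq. (16), take $p=\nu$ and $x=(\langle e_t,e_\tau\rangle)_{\tau\in I_j'}$. Since $t\notin I_j'$ and $|I_j'|^{1/\nu}\le2$, we may take $\kappa=2\delta$. The maximum in Eq. (18) is then at most $2\varepsilon^2/3$. Raising $\lambda$ cannot raise this potential. Hence it increases by at most $g_tP_j'+10\varepsilon(\lambda^+-\lambda)$. Also, $|P_j'|\le12\delta/\varepsilon\le2\varepsilon$.

For the middle case of Eq. (17), take

$$
p=2,\qquad \kappa=\frac{2A_j}{\mu_j}\le2\varepsilon,\qquad \gamma=\frac{A_j^2}{\varepsilon\mu_j^2}\le\varepsilon .
$$

The maximum in Eq. (18) is at most $4\varepsilon$. Raising $\lambda$ adds at most $\varepsilon(\lambda^+-\lambda)$. Hence the increase is at most $g_tP_j'+11\varepsilon(\lambda^+-\lambda)$, and again $|P_j'|\le2\varepsilon$. The other two cases are constant.

Summing over the levels, we have $|h_t|\le12\varepsilon H=2/11$, so $|W_t|\le1.2$. The arrival of $g_t$ raises $P$ by at most

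$$
\tfrac16g_th_t+\tfrac16(\lambda^+-\lambda). \tag{19}
$$

**A completed right half pays for its merge.** Suppose that the right half $I_j$ is complete and all lower merges have been done. The squared scale is $\mu_j^2+\|r_j\|^2$, and merging adds $2\langle y_j,r_j\rangle$ to it. The jump $\Delta$ therefore satisfies

$$
|\Delta|\le\frac{2|\langle y_j,r_j\rangle|}{\sqrt{\mu_j^2+\|r_j\|^2}} .
$$

If $A_j=0$, the numerator vanishes. Otherwise the bound is at most $2|\langle y_j,r_j\rangle|/\mu_j$, and it is also at most $2\|y_j\|\le2\mu_j$. Thus $|\Delta|\le P_j$ in all three cases of Eq. (17).

We now delete $P_j$. The merge affects the remaining potentials only through $\lambda$, so each changes by at most $\varepsilon|\Delta|$. Hence $P$ falls by at least

$$
(1-\varepsilon H)|\Delta|\ge\tfrac56|\Delta|. \tag{20}
$$

**A completed left half pays for the next potential.** After the merges, unless the round ends, the new block is a completed left half at some level $j$. It becomes $y_j$, and at this moment $\lambda=\mu_j$. We replace Eq. (16) by Eq. (17), with $r_j=0$.

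If $A_j=0$, the new potential is zero. Otherwise, since $\|a\|_\nu\ge A_j$ and $2\gamma\le\varepsilon$ in Eq. (16), the old potential is at least

$$
\frac6\varepsilon\cdot\frac{A_j^2}{A_j+\varepsilon\mu_j}.
$$

If $A_j\le\varepsilon\mu_j$, this is at least $3A_j^2/(\varepsilon^2\mu_j)$, which exceeds the new value $A_j^2/(\varepsilon\mu_j)$. If $A_j>\varepsilon\mu_j$, it is at least $3\mu_j$, which exceeds the new value $2\mu_j$.

The lower levels restart as left halves with potential zero. At the end of a round, all potentials are reset to zero. None of these changes raises $P$.

**The hedge satisfies Eq. (4).** The total potential starts at zero and is always nonnegative. Adding Eqs. (19) and (20) over the first $n$ steps gives

$$
0\le\tfrac16\sum_{t<n}g_th_t+\tfrac16G_n-\tfrac56D_n .
$$

This is Eq. (4), and Lemma 4 completes the proof of Theorem 5. ∎
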